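# Player-by-player convergence of the inertial Popov method for monotone equilibrium problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone mixed variational inequalities in which each vertex of a graph controls one bounded block of the unknown, and a Lipschitz operator couples neighbouring blocks only. We ask whether the inertial Popov method, with constant admissible parameters, makes the residual of each player small in a number of iterations independent of the number of players. The answer is governed by the recurrence of random walk. The worst-case residual of a player, averaged over iterations $T+1,\dots,2T$, has exact order $T^{-1/4}$ on $\mathbb Z$ and $(\log T)^{-1/4}$ on $\mathbb Z^2$, and does not tend to zero on $\mathbb Z^d$ for $d\ge3$. On a tree of bounded degree it tends to zero exactly when the tree is recurrent. If the dimension of the blocks is unrestricted, the last-iterate residual has exact order $(\log T)^{-1/2}$ on $\mathbb Z$ and does not tend to zero on $\mathbb Z^2$. A small Tikhonov term removes the obstruction on every $\mathbb Z^d$: all players reach accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. For $d\ge2$ this is optimal among all local methods.

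**MSC:** 47J25; 47H05; 91A43; 31C20

**Keywords:** Equilibrium problem; Inertial Popov method; Network game; Recurrence; Worst-case rate

## 1 Introduction

Let $\mathcal G$ be an infinite connected graph with vertex set $\mathcal V$ and degrees at most $\Delta$, and let $I\subset\mathcal V$ be a finite set of players. Player $i$ chooses a point of a nonempty closed convex set $\mathcal K_i$ in a real Hilbert space. Put $\mathcal K=\prod_i\mathcal K_i$ and
$$\mathcal F(u,v)=\langle\mathcal Au,v-u\rangle+\sum_{i\in I}\bigl(g_i(v_i)-g_i(u_i)\bigr),$$
where $g_i$ is convex, lower semicontinuous, finite on $\mathcal K_i$ and $+\infty$ elsewhere. The *equilibrium problem* is to find $u^*\in\mathcal K$ with
$$\mathcal F(u^*,v)\ge0,\quad\forall v\in\mathcal K.\tag{EP}$$
We call it a *network problem* with constants $L,D$ under the following conditions.

(N1) The operator $\mathcal A=(\mathcal A_i)_{i\in I}$ is monotone on $\mathcal K$.

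(N2) $\|\mathcal A_ix-\mathcal A_iy\|\le\sum_jL_{ij}\|x_j-y_j\|$, where $L_{ij}=L_{ji}\ge0$, $\sum_jL_{ij}\le L$, and $L_{ij}=0$ unless $i$ and $j$ are equal or adjacent.

(N3) Every $\mathcal K_i$ has diameter at most $D$.

Then $\mathcal A$ is $L$-Lipschitz, and $\mathcal F$ is monotone and of Lipschitz type with both constants $L/2$. The *residual of player $i$* is
$$r_i(u)=\operatorname{dist}\bigl(0,\mathcal A_iu+\partial g_i(u_i)\bigr).$$
A point solves (EP) exactly when all residuals vanish. In a convex Nash game, player $i$ can gain at most $Dr_i(u)$ by deviating.

Popov's method [14] was carried over to equilibrium problems by Lyashko and Semenov [10]. Yang [19] added a half-space step and an adaptive stepsize. Rehman et al. [16] added inertia in the sense of [1] and proved weak convergence. Their Example 4.2 couples each variable to its two neighbours on a path, and the reported iteration counts hardly change as the number of variables grows from 20 to 200.

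Hilbert-space theory does not explain such behaviour. For the method without inertia, the last-iterate estimates of [2, 6] give $\sum_ir_i(u_T)^2=O(|I|/T)$. This controls a typical player, but says nothing about a given player until $T$ exceeds $|I|$. We therefore ask:

> *On which networks does the method bring each player to equilibrium at a rate that does not depend on the number of players?*

For the iterates $u_k$ of Algorithm 1 below, with stepsize $\lambda$, put $R_k(i)=\lambda r_i(u_k)/D$. Fix a vertex $o$ and define
$$\mathfrak m_T=\sup\frac1T\sum_{k=T+1}^{2T}R_k(o),\qquad\mathfrak l_T=\sup R_T(o).$$
The suprema run over all network problems on $\mathcal G$ with $o\in I$ and all starting points. On a lattice, $\mathfrak l_T$ is also the worst case of $\max_iR_T(i)$. Our contributions are as follows.

(i) For constant parameters satisfying (3.1), we determine the exact orders on lattices:

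| Network | $\mathfrak m_T$ | $\mathfrak l_T$ |
|---|---|---|
| $\mathbb Z$ | $T^{-1/4}$ | $(\log T)^{-1/2}$ |
| $\mathbb Z^2$ | $(\log T)^{-1/4}$ | $1$ |
| $\mathbb Z^d$, $d\ge3$ | $1$ | $1$ |

The lower bounds for $\mathfrak l_T$ with $d\le2$ use players of dimension $O(T)$. All others use dimension three.

(ii) We prove that $\mathfrak m_T\to0$ on every recurrent graph, and that the converse holds for trees.

(iii) We show that a Tikhonov term gives all players accuracy $\varepsilon$ on $\mathbb Z^d$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. No local method has a better order for $d\ge2$. On the binary tree no local method has a rate independent of $|I|$.

The upper bounds need monotonicity and take both proximal steps over $\mathcal K$. The lower bounds in (i) and (ii) also apply to Algorithm 1 of [16] with constant inertia and a small initial stepsize (Remark 4.6).

The closest earlier work is that of Gallay and Slijepčević [4, 5]. They used local energy balances to show that extended gradient systems approach equilibria on average in dimensions one and two, and can oscillate in dimension three. Their argument needs an energy whose squared flux is bounded by the dissipation. Our problems have no potential. We use the energy of the increments instead, and recover such a bound by interpolation in time.

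Lemma 3.1 is a blockwise inertial form of the estimates in [2, 6], and its use of cyclic monotonicity follows [18]. The upper bound in (iii) is in the spirit of results on the decay of influence with distance [3, 15, 17].

Section 2 collects tools. Section 3 states the methods and theorems and proves the upper bounds. Section 4 constructs the problems that give the lower bounds.

## 2 Preliminaries

For finitely supported functions $\xi$ on $\mathcal V$ and $\eta$ on $\mathbb Z\times\mathcal V$, put
$$\mathcal D(\xi)=\sum_{\text{edges }\{i,j\}}(\xi_i-\xi_j)^2,\qquad\mathcal E(\eta)=\sum_k\mathcal D(\eta(k,\cdot))+\sum_{k,i}\bigl(\eta(k+1,i)-\eta(k,i)\bigr)^2,$$
$$\operatorname{cap}_T(o)=\inf\Bigl\{\mathcal D(\xi)+T^{-2}\sum_i\xi_i^2:\xi_o=1\Bigr\}.$$
The graph is *recurrent* if simple random walk returns to its starting point almost surely, and *transient* otherwise.

**Lemma 2.1** ([11, 12]) *The graph $\mathcal G$ is recurrent if and only if $\inf\{\mathcal D(\xi):\xi_o=1\}=0$, the infimum being over finitely supported $\xi$. A transient tree carries a unit flow $f$ from $o$ to infinity, directed away from $o$, with $\sum_ef_e^2<\infty$.*

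**Lemma 2.2** ([7]) *A nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^m$.*

**Lemma 2.3** *Let $\mathcal A$ satisfy (N2) and be $\mu$-strongly monotone on $\mathcal K$, where $\mu\ge0$. For $x,y\in\mathcal K$, $s=y-x$ and weights $\rho_i\ge0$,*
$$\sum_i\rho_i\langle\mathcal A_iy-\mathcal A_ix,s_i\rangle\ge\mu\sum_i\rho_i\|s_i\|^2-\frac12\sum_{i,j}L_{ij}|\rho_i-\rho_j|\,\|s_j\|^2.$$

*Proof* For $U\subset I$, let $y^U\in\mathcal K$ agree with $y$ on $U$ and with $x$ elsewhere. Apply strong monotonicity to $x,y^U$ and (N2) to $y,y^U$. This gives
$$\sum_{i\in U}\langle\mathcal A_iy-\mathcal A_ix,s_i\rangle\ge\mu\sum_{i\in U}\|s_i\|^2-\sum_{i\in U,\,j\notin U}L_{ij}\|s_i\|\|s_j\|.$$
Take $U=\{\rho>t\}$, integrate over $t>0$, and use $2\|s_i\|\|s_j\|\le\|s_i\|^2+\|s_j\|^2$. □

## 3 Main results

**Algorithm 1** (Inertial Popov method)

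**STEP 0:** Choose $u_{-1},u_0,v_0\in\mathcal K$ and constants $\alpha$ and $\lambda>0$ with
$$0\le\alpha<\frac13,\qquad\delta:=\frac{1-3\alpha}{2(1+\alpha)}-\lambda L>0.\tag{3.1}$$
Write $w_k=u_k+\alpha(u_k-u_{k-1})$ and set $k=0$.

**STEP 1:** Compute $u_{k+1}=\arg\min_{v\in\mathcal K}\{\lambda\mathcal F(v_k,v)+\frac12\|w_k-v\|^2\}$.

**STEP 2:** Compute $v_{k+1}=\arg\min_{v\in\mathcal K}\{\lambda\mathcal F(v_k,v)+\frac12\|w_{k+1}-v\|^2\}$. Increase $k$ and return to STEP 1.

Both subproblems split over the players, so one iteration is one round of communication between neighbours. In this section $C$ depends only on $\delta$. We omit the player index where possible, and put
$$s_k=u_k-u_{k-1},\quad a_k=s_{k+1}-s_k,\quad q_k=u_{k+1}-v_k,\quad e_{k+1}=\lambda(\mathcal Au_{k+1}-\mathcal Av_k),$$
$$\Psi_{k+1}=\tfrac{1-\alpha}2\|s_{k+1}\|^2+\langle\alpha a_k-e_{k+1},s_{k+1}\rangle,\qquad\Theta_k=\lambda\langle\mathcal Au_{k+1}-\mathcal Au_k,s_{k+1}\rangle.$$
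For each player, $\|s_k\|,\|q_k\|,\|e_k\|\le D$ and $\|a_k\|\le2D$. Moreover $\|e_{k+1,i}\|\le\lambda\sum_jL_{ij}\|q_{k,j}\|$.

**Lemma 3.1** *For each player and $k\ge0$,*
$$DR_{k+1}\le\|s_{k+1}\|+\|a_k\|+\|e_{k+1}\|\le4D.\tag{3.2}$$
*For each player, $k\ge1$ and $\theta\in[0,1]$,*
$$\begin{aligned}&\Psi_{k+1}-\Psi_k+\Theta_k+\tfrac{1-\alpha}2\|a_k\|^2+\theta\|q_k\|^2\\&\qquad\le\alpha\|a_{k-1}\|\|a_k\|+\theta\bigl(\|a_k\|+\alpha\|a_{k-1}\|\bigr)\|q_k\|+\|e_k\|\|a_k\|.\end{aligned}\tag{3.3}$$

*Proof* The optimality conditions are
$$n_{k+1}:=w_k-\lambda\mathcal Av_k-u_{k+1}\in\lambda\partial g(u_{k+1}),\qquad m_k:=w_k-\lambda\mathcal Av_{k-1}-v_k\in\lambda\partial g(v_k).$$
Hence
$$\lambda\mathcal Au_{k+1}+n_{k+1}=\alpha s_k-s_{k+1}+e_{k+1}=-(1-\alpha)s_{k+1}-\alpha a_k+e_{k+1},\tag{3.4}$$
which gives (3.2).

Put $b_k=a_k-\alpha a_{k-1}$, so that $m_k-n_k=q_k-b_k$. Add the three subgradient inequalities
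$$\begin{aligned}\lambda g(u_k)&\ge\lambda g(u_{k+1})-\langle n_{k+1},s_{k+1}\rangle,\\\lambda g(u_{k+1})&\ge\lambda g(v_k)+\langle m_k,q_k\rangle,\\\lambda g(v_k)&\ge\lambda g(u_k)+\langle n_k,s_{k+1}-q_k\rangle.\end{aligned}$$
We get $\langle n_{k+1}-n_k,s_{k+1}\rangle\ge\langle q_k-b_k,q_k\rangle$. The left side is also nonnegative, so it is at least $\theta\langle q_k-b_k,q_k\rangle$. Subtracting (3.4) at consecutive indices now yields
$$\Theta_k+\theta\langle q_k-b_k,q_k\rangle+\langle b_k-e_{k+1}+e_k,s_{k+1}\rangle\le0.$$
The last inner product equals
$$\Psi_{k+1}-\Psi_k+\tfrac{1-\alpha}2\|a_k\|^2-\alpha\langle a_{k-1},a_k\rangle+\langle e_k,a_k\rangle,$$
and (3.3) follows. □

Let $\rho_k(i)\ge0$, for $k\ge0$ and $i\in I$, be summable weights with $\rho_0=0$. Put
$$Q_k(j)=\|s_{k+1,j}\|^2+\|a_{k,j}\|^2+\|q_{k,j}\|^2\le6D^2,$$
$$\Gamma_k(j)=|\rho_{k+1}(j)-\rho_k(j)|+\sum_i\frac{L_{ij}}L\Bigl(|\rho_k(i)-\rho_k(j)|+|\rho_{k+1}(i)-\rho_k(i)|\Bigr),$$
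and $Z=\sum_{k,j}\Gamma_k(j)Q_k(j)$.

**Lemma 3.2** *If $\mathcal A$ is $\mu$-strongly monotone with $\mu\ge0$, then*
$$\sum_{k,i}\rho_k\Bigl[\frac\delta3\bigl(\|a_k\|^2+\|q_k\|^2\bigr)+\lambda\mu\|s_{k+1}\|^2\Bigr]\le2Z,\tag{3.5}$$
$$\sum_{k,i}\rho_k\|e_{k+1}\|^2+D^2\sup_k\sum_i\rho_kR_{k+1}^2\le CZ.\tag{3.6}$$

*Proof* Take $\theta=(1-3\alpha)/(2(1+\alpha)^2)$ in (3.3). Bound the first product on the right by $\frac\alpha2(\|a_{k-1}\|^2+\|a_k\|^2)$. In the other products, first bound $\|e_k\|$ by its sum over $\|q_{k-1,j}\|$, and then use
$$\|a\|\|q\|\le\frac{1+\alpha}2\|a\|^2+\frac{\|q\|^2}{2(1+\alpha)}.$$
Multiply by $\rho_k(i)$ and sum over $i\in I$ and $1\le k\le n$. Four errors arise.

1. Summation by parts turns the $\Psi$ terms into $\sum_i\rho_n\Psi_{n+1}$. The error is at most $Z$, because $|\Psi_{k+1}(i)|\le Q_k(i)+\frac\lambda2\sum_jL_{ij}Q_k(j)$.
2. By Lemma 2.3, the $\Theta$ terms contribute at least $\lambda\mu\sum\rho_k\|s_{k+1}\|^2-Z/4$.
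3. Replacing $\rho_k$ by $\rho_{k-1}$ in front of $\|a_{k-1}\|^2$ costs at most $Z/4$, since the coefficient is $\frac\alpha2(1+\theta(1+\alpha))\le\frac14$.
4. Replacing $\rho_k(i)$ by $\rho_{k-1}(j)$ in front of $\|q_{k-1,j}\|^2$ costs at most $Z/4$, since $\lambda L<\frac12$.

Put $B=\theta(1+\alpha)+\lambda L=2\theta(1+\alpha)-\delta$. The remaining coefficients of $\|a_k\|^2$ and $\|q_k\|^2$ on the left are at least
$$\frac{1-3\alpha}2-\frac{(1+\alpha)B}2=\frac{(1+\alpha)\delta}2\quad\text{and}\quad\theta-\frac B{2(1+\alpha)}=\frac\delta{2(1+\alpha)}.$$
Both exceed $\delta/3$. Thus $\sum_i\rho_n\Psi_{n+1}$, plus the part of the sum in (3.5) with $k\le n$, is at most $2Z$. Letting $n\to\infty$ proves (3.5).

Next, $\|e_{k+1,i}\|^2\le\sum_j(L_{ij}/L)\|q_{k,j}\|^2$ and $\sum_i(L_{ij}/L)\rho_k(i)\le\rho_k(j)+\Gamma_k(j)$. With (3.5), this bounds the first term of (3.6).

Finally, $\sum_i\rho_n\Psi_{n+1}\le2Z$ and
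$$\Psi_{n+1}\ge\tfrac16\|s_{n+1}\|^2-3\bigl(\|a_n\|^2+\|e_{n+1}\|^2\bigr).$$
Hence $\sum_i\rho_n\|s_{n+1}\|^2\le CZ$, and (3.2) bounds the second term of (3.6). □

The next inequality is the source of all our upper bounds for Algorithm 1. Its constant depends on neither the graph nor the number of players.

**Theorem 3.3** *Assume (N1)–(N3) and (3.1). For every finitely supported $\eta$ on $\mathbb Z\times\mathcal V$ that vanishes for $k\le1$,*
$$\sup_k\sum_{i\in I}\eta(k,i)^2R_k(i)^2+\sum_k\sum_{i\in I}\eta(k,i)^2R_k(i)^4\le C\,\mathcal E(\eta).\tag{3.7}$$

*Proof* We may assume $\eta\ge0$. Apply Lemma 3.2 with $\mu=0$ and $\rho_k=\eta(k+1,\cdot)^2$. Put
$$X^2=\sum_{k,i}\rho_k\|s_{k+1}\|^4,\qquad Y^2=\sum_{k,i}\rho_k\bigl(\|a_k\|^2+\|q_k\|^2\bigr)\le6Z/\delta.$$
Let $\phi(x)=\|x\|^2x$. Summation by parts in $k$ gives
$$X^2=\sum_{k\ge1}\sum_i\bigl\langle\rho_{k-1}\phi(s_k)-\rho_k\phi(s_{k+1}),\,u_k-u_0\bigr\rangle.$$
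For each player, $\|u_k-u_0\|\le D$ and
$$\|\phi(s_k)-\phi(s_{k+1})\|\le3(\|s_{k+1}\|+\|a_k\|)^2\|a_k\|\le6\|s_{k+1}\|^2\|a_k\|+12D\|a_k\|^2,$$
$$|\rho_k-\rho_{k-1}|\,\|\phi(s_k)\|\le D\,\Gamma_{k-1}Q_{k-1}.$$
Therefore $X^2\le6DXY+12D^2Y^2+D^2Z$, and so
$$X^2\le CD^2Z,\qquad\sum_{k,i}\rho_kQ_k^2\le CD^2Z.\tag{3.8}$$

Define $\vartheta_k(j)^2$ by the formula for $\Gamma_k(j)$, with $\rho$ replaced by $\sqrt\rho$ and each absolute value squared. Then $\sum\vartheta^2\le2\mathcal E(\eta)$. The inequality $|x^2-y^2|\le2y|x-y|+|x-y|^2$ for $x,y\ge0$ gives $\Gamma\le4\sqrt\rho\,\vartheta+2\vartheta^2$. By (3.8) and the Cauchy–Schwarz inequality,
$$Z\le CD\sqrt{\mathcal E(\eta)Z}+24D^2\mathcal E(\eta).$$
Hence $Z\le CD^2\mathcal E(\eta)$.

The first term of (3.7) is now bounded by (3.6). For the second, (3.2) gives
$$D^4R_{k+1}^4\le C\bigl(\|s_{k+1}\|^4+D^2\|a_k\|^2+D^2\|e_{k+1}\|^2\bigr),$$
and we apply (3.5), (3.6) and (3.8). □

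**Corollary 3.4** *Assume (3.1) and let $T\ge3$. Then $\mathfrak m_T\le C\operatorname{cap}_T(o)^{1/4}$. In particular, $\mathfrak m_T\to0$ on every recurrent graph. On $\mathbb Z$ we have $\mathfrak m_T\le CT^{-1/4}$ and $\mathfrak l_T\le C(\log T)^{-1/2}$. On $\mathbb Z^2$ we have $\mathfrak m_T\le C(\log T)^{-1/4}$.*

*Proof* Take $\eta(k,i)=\chi(k)\xi_i$ with $\xi_o=1$. Here $\chi$ vanishes outside $(1,3T)$, equals $1$ on $[T,2T]$, and is linear on the two remaining intervals. Then $\mathcal E(\eta)\le3T(\mathcal D(\xi)+T^{-2}\sum\xi_i^2)$, so (3.7) and Hölder's inequality give the first claim. By Lemma 2.1, $\operatorname{cap}_T(o)\to0$ on a recurrent graph.

Write $|i|=\operatorname{dist}(i,o)$. On $\mathbb Z$, the function $\xi_i=(1-|i|/T)_+$ gives $\operatorname{cap}_T=O(1/T)$. On $\mathbb Z^2$, the function $\xi_i=(1-\log(1+|i|)/\log(1+\sqrt T))_+$ gives $\operatorname{cap}_T=O(1/\log T)$.

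For $\mathfrak l_T$ on $\mathbb Z$, use the first term of (3.7) with
$$\eta(k,i)=\Bigl(1-\frac{\log(1+|k-T|+|i|)}{\log T}\Bigr)_+,$$
for which $\mathcal E(\eta)=O(1/\log T)$. □

**Theorem 3.5** *Assume (3.1) and let $T\ge3$.*

(i) *On $\mathbb Z^d$, the quantities $\mathfrak m_T$ and $\mathfrak l_T$ have the orders listed in Section 1, up to positive factors depending only on $\alpha$, $\lambda L$ and $d$.*

(ii) *If $\mathcal G$ is a tree, then $\mathfrak m_T\to0$ if and only if $\mathcal G$ is recurrent.*

*The lower bounds hold with $g_i=0$ on $\mathcal K_i$ and $u_{-1}=u_0=v_0$. They use players of dimension three, except those for $\mathfrak l_T$ with $d\le2$, which use dimension $O(T)$.*

The upper bounds are Corollary 3.4 and (3.2). The lower bounds are proved in Examples 4.3 and 4.4. We now modify the method so that it works on every lattice.

**Algorithm 2** (Damped inertial Popov method)

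**STEP 0:** Choose $\alpha,\lambda$ as in (3.1), a number $0<\mu\le\delta/(4\lambda)$, and $u_{-1},u_0,v_0\in\mathcal K$.

**STEP 1:** Run Algorithm 1 with $\mathcal Ax$ replaced by $\mathcal Ax+\mu(x-u_0)$.

Call a method *$T$-local* if the output of player $i$ is a function of $I$ and of the data $(\mathcal K_j,g_j,\mathcal A_j)$ with $\operatorname{dist}(i,j)\le T$. With locally chosen starting points, $T$ iterations of either algorithm form such a method. An output $u$ has *accuracy $\varepsilon$* if $\max_i\lambda r_i(u)/D\le\varepsilon$, where the residuals refer to the original problem.

**Theorem 3.6** (i) *Assume (N1)–(N3) and put $\gamma=\lambda\mu/40$. For every player $o$ and $T\ge2$, Algorithm 2 satisfies*
$$\frac{\lambda r_o(u_T)}D\le\lambda\mu+Ce^{-\gamma T/2}\Bigl(\sum_{j\in I}e^{-\gamma\operatorname{dist}(o,j)}\Bigr)^{1/2}.$$
*On $\mathbb Z^d$, with $\varepsilon\le\delta/2$ and $\mu=\varepsilon/(2\lambda)$, it has accuracy $\varepsilon$ for all $T\ge Cd\,\varepsilon^{-1}\log(1/\varepsilon)$.*

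(ii) *Let $\varepsilon$ be small in terms of $\lambda L$ and $\Delta$. If a $T$-local method has accuracy $\varepsilon$ on all network problems on $\mathbb Z^d$ with $d\ge2$, then $T\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$, where $c=c(\lambda L,d)>0$. On the infinite binary tree no finite $T$ suffices.*

*Proof* (i) The damped operator is $\mu$-strongly monotone and satisfies (N2) with $L+\mu$. Its margin in (3.1) is $\delta-\lambda\mu\ge3\delta/4\ge3\lambda\mu$. Apply Lemma 3.2 to it, with
$$\rho_k(j)=e^{-\gamma|k-T+1|-\gamma\operatorname{dist}(o,j)}\quad(k\ge1).$$
For $k\ge1$ we have $\Gamma_k\le10\gamma\rho_k$, while (3.5) gives $\lambda\mu\sum\rho Q\le2Z$. Hence
$$Z\le\frac Z2+12D^2\sum_j\rho_1(j).$$
Now (3.6) bounds the damped residual, which differs from the original one by at most $\mu D$. On $\mathbb Z^d$ the sum over $j$ is at most $(3/\gamma)^d$, which gives the iteration count.

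Part (ii) is proved in Example 4.5. □

## 4 Worst-case illustrations

The examples below are exact constructions. They use only $0\le\alpha<1/3$ and $0<\lambda L\le1/2$. From now on, constants may depend on $\alpha$, $\lambda L$ and $\Delta$. Put
$$h=\min\{1/20,\ \lambda L/(\Delta+3)\}.$$

A *cascade* consists of disjoint finite *levels* $\mathcal L_0=\{o\},\mathcal L_1,\dots,\mathcal L_N$ and a Markov chain $X_n\in\mathcal L_n$ that moves along edges of $\mathcal G$. Let $\pi_i>0$ be the probability of visiting $i$, and let $f_{ij}$ be the probability of using the edge from $i$ to $j$. Put $\gamma_{ij}=f_{ij}/\sqrt{\pi_i\pi_j}\le1$. Then
$$\sum_j\gamma_{ij}\sqrt{\pi_j}=\sqrt{\pi_i}\quad(i\notin\mathcal L_N),\qquad\sum_i\Bigl(\sum_j\gamma_{ij}t_j\Bigr)^2\le\sum_{j\ne o}t_j^2.\tag{4.1}$$
The inequality follows by summing $(\sum_j\gamma_{ij}t_j)^2\le\sum_jf_{ij}t_j^2/\pi_j$ over $i$.

The *Pólya cascade* in $\mathbb Z^d$ starts at $0$. From a point $x$ of level $n$ it raises coordinate $r$ by one with probability $(x_r+1)/(n+d)$. Its law at level $n$ is uniform on $\binom{n+d-1}{d-1}$ points; see [8].

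A *cascade operator* is a monotone map $\mathcal A$ on a product of Euclidean spaces, indexed by the vertices of a cascade, with $\mathcal A0=0$. We require that $\lambda\mathcal A_i$ depend only on $x_i$ and on the $x_j$ with $f_{ij}>0$, and be $h$-Lipschitz in each of them. A *free run* is a run without constraints:
$$u_{k+1}=w_k-Y_k,\qquad v_{k+1}=w_{k+1}-Y_k,\tag{4.2}$$
where $Y_k=\lambda\mathcal Av_k$. It satisfies $u_{k+1}-v_k=Y_{k-1}-Y_k$ for $k\ge1$.

For $z=e^{\mathrm i\omega}$ with $\omega$ small, put
$$\chi(z)=1+\alpha-\frac\alpha z+\Bigl(1-\frac1z\Bigr)\Bigl(1-\frac\alpha z\Bigr),\qquad\sigma(\omega)=\frac{(z-1)(1-\alpha/z)}{\chi(z)}=\mathrm i(1-\alpha)\omega+O(\omega^2).$$
Substitution shows that, for any $b$, the recursion (4.2) is solved by
$$v_k=bz^k,\qquad u_k=v_k/\chi(z),\qquad Y_k=-\sigma(\omega)v_k.\tag{4.3}$$

**Lemma 4.1** *Let $0<\kappa\le1/20$. Consider the scalar recursion (4.2) with $Y_k=\kappa(v_k-y_k)$, where all sequences vanish for sufficiently negative $k$. Then $v_k=\sum_{m\ge1}p_my_{k-m}$, where $(p_m)$ is a probability distribution with mean $(1-\alpha)/\kappa$ and $p_m\le5\kappa(1-\kappa/2)^{m-1}$.*

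*Proof* The sequence $(p_k)$ is the response to a unit impulse at time $0$. Put $\bar u_k=u_k+\alpha s_k/(1-\alpha)$. Then
$$\bar u_{k+1}=\bar u_k-\frac{Y_k}{1-\alpha},\qquad s_{k+1}=\alpha s_k-Y_k,\qquad v_{k+1}=\bar u_{k+1}-\frac{\alpha^2}{1-\alpha}s_{k+1}-Y_k.$$
When $y_k=0$, the conditions
$$|s_k|\le\bar u_k,\qquad\bar u_k/2\le v_k\le3\bar u_k\tag{4.4}$$
imply $\frac34\bar u_k\le\bar u_{k+1}\le(1-\kappa/2)\bar u_k$. They then imply (4.4) at $k+1$, because $\alpha^2/(1-\alpha)\le1/6$.

The impulse gives $s_1=\kappa$, $\bar u_1=\kappa/(1-\alpha)$ and $v_1=(2+\alpha)\kappa$, which satisfy (4.4). This proves positivity and the tail bound. Taking Fourier transforms in (4.2) gives $\sum_mp_me^{-\mathrm i\omega m}=\kappa/(\kappa+\sigma(\omega))$ for small $\omega$. This determines the total mass and the mean. □

The next lemma turns a free run into a run of Algorithm 1 with equal starting points.

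**Lemma 4.2** *Consider a free run of a cascade operator. Suppose that its components at level $n$ have norm at most $2$ for all $k\le\max\{0,T'-n\}$. Then there is a network problem with constants $L,D$, with $g_i=0$ on $\mathcal K_i$ and one more dimension per player, on which Algorithm 1, started from three equal points, satisfies*
$$R_k(o)\ge c\lambda\|\mathcal A_ou_k\|\qquad(3\le k<T').$$

*Proof* Consider the scalar free run with $Y_k=hv_k$ and all starting values equal to $1$. Denote its $v$-iterates by $t_k$ and its $u$-iterates by $t_k'$. By (4.4) they are positive, $t_k'$ decreases for $k\ge0$, and $t_k<t_k'$ for $k\ge1$.

We have $t_0=1$ and $t_1=1-(2+\alpha)h$. Two more steps give $t_2,t_3'\le t_1-h/2$. Choose smooth functions $\psi_0,\psi_1$ that vanish on $(-\infty,t_1-h/2]$ and satisfy $\psi_l(t_m)=\mathbf 1_{l=m}$ and $\psi_l'(t_m)=0$ for $l,m\in\{0,1\}$.

For a small constant $\epsilon$, multiply the given run by $\epsilon$ and replace $\mathcal A$ by $\epsilon\mathcal A(\cdot/\epsilon)$. Put
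$$v'=w_1+s_1,\qquad\varphi_0=-s_1-\lambda\mathcal Au_0,\qquad\varphi_1=\lambda\mathcal Av_1-\lambda\mathcal Av'.$$
All components of these vectors, and of the iterates with $k\le2$, are $O(\epsilon)$. On $\mathcal K_i=\{\|x_i\|\le1\}\times[-2,2]$ define
$$S_i(x_i,t)=\sum_{l=0}^1\psi_l(t)\langle\varphi_{l,i},x_i\rangle-\frac h2t^2,\qquad\lambda\widetilde{\mathcal A}_i=\bigl(\lambda\mathcal A_ix+\nabla_{x_i}S_i,\ -\partial_tS_i\bigr).$$
For small $\epsilon$, the function $S_i$ is affine in $x_i$ and concave in $t$. Hence $\widetilde{\mathcal A}$ is monotone. It satisfies (N2) with $\lambda L_{ii}=3h$ and $\lambda L_{ij}\le h$.

Start every player at $(u_{0,i},1)$. The new coordinate follows the scalar run above. In the old coordinates, the first step produces $u_1,v'$ and the second produces $u_2,v_2$. From then on the $\psi_l$ vanish at the evaluation points.

A player of level $n$ uses only levels $n$ and $n+1$. By induction, it therefore follows the scaled free run, in the interior of $\mathcal K_i$, for $2\le k\le T'-n$. For $k\ge3$ the $\psi_l$ also vanish at $t_k'$, which gives the bound on the residual. A final dilation makes the diameter equal to $D$. □

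### Example 4.3 (Persistent rotation)

*Suppose that $\pi_j\le\pi_i$ whenever $f_{ij}>0$, and put $E=\sum_i\pi_i^2$. Then there is a network problem with three-dimensional players and a run with*
$$R_k(o)\ge cE^{-1/4}\qquad(3\le k<N).\tag{4.5}$$

Distant players rotate slowly, and so lose little energy. The frequency is multiplied as their signals merge on the way to $o$. The cost of multiplication is analogous to that in Page's theory of nonlinear resistors [13].

*Frequencies.* Choose $C_1\ge1$ such that, for small $\omega$,
$$|1+\sigma(\omega)/h|\le e^{C_1\omega^2},\qquad\operatorname{Re}\sigma(\omega)\le C_1\omega^2/2.$$
Put $P=c_0/E$, where $c_0>0$ is a small constant. For $i\ne o$, let $\omega_i$ be the least integer power of $2$ with $\omega_i^2\ge P\pi_i$. Let $\omega_o$ be the least such power with $\omega_o^2\ge\sqrt P$. Then $m_{ij}=\omega_i/\omega_j$ is a positive integer whenever $f_{ij}>0$.

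*The operator.* Give each player the space $\mathbb C$. The map $\Phi_m(re^{\mathrm it})=re^{\mathrm imt}$ is $m$-Lipschitz. Put
$$B_ix=\sum_j\frac{\gamma_{ij}}{m_{ij}}\Phi_{m_{ij}}(x_j),\qquad\zeta_i=\Bigl(1+\frac{\sigma(\omega_i)}h\Bigr)e^{-C_1\omega_i^2},\qquad\kappa=C_1\omega_o^2,$$
and define
$$\lambda\mathcal A_ix=h(x_i-\zeta_iB_ix)\quad(i\ne o),\qquad\lambda\mathcal A_ox=(\kappa-\sigma(\omega_o))x_o-\sqrt{\kappa h}\,B_ox.$$
For two points $x,y$, write $t_i=|x_i-y_i|$ and $t_i'=|B_ix-B_iy|$. By (4.1), $\sum_it_i'^2\le\sum_{i\ne o}t_i^2$. Since $|\zeta_i|\le1$,
$$\lambda\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\frac h2\sum_{i\ne o}(t_i^2-t_i'^2)+\frac\kappa2t_o^2-\sqrt{\kappa h}\,t_ot_o'\ge\frac12\bigl(\sqrt h\,t_o'-\sqrt\kappa\,t_o\bigr)^2.$$
Thus $\mathcal A$ is a cascade operator when $c_0$ is small.

*The run.* Put $\beta_i=1$ on $\mathcal L_N$. On the other levels define recursively
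$$\bar\beta_i=\sum_j\frac{f_{ij}}{\pi_i}\beta_j,\qquad\beta_i=e^{-C_1\omega_i^2}\bar\beta_i.$$
For small $c_0$, Jensen's inequality gives
$$\bar\beta_o=\mathbb E\exp\Bigl(-C_1\sum_{n=1}^{N-1}\omega_{X_n}^2\Bigr)\ge e^{-4C_1PE}\ge\frac12.$$
Define the amplitudes
$$b_i=\frac{\sqrt{P\pi_i}}{\omega_i}\beta_i\le1\quad(i\ne o),\qquad b_o=\sqrt{\frac{hP}\kappa}\,\frac{\bar\beta_o}{\omega_o}\in\Bigl[\tfrac18\sqrt{h/C_1},\,1\Bigr].$$
If $x_j=b_je^{\mathrm i\omega_jk}$ for all $j$, then for every $i\notin\mathcal L_N$,
$$B_ix=\frac{\sqrt{P\pi_i}}{\omega_i}\bar\beta_ie^{\mathrm i\omega_ik},\qquad\text{and hence}\qquad\lambda\mathcal A_ix=-\sigma(\omega_i)x_i.$$
Start the free run from the values (4.3), with these amplitudes and frequencies. At level $n$ it follows (4.3) for $k\le N-n$. In this range $|u_k-v_{k-1}|\le C\omega_o^2$ for each player. Therefore, for small $c_0$,
$$\lambda|\mathcal A_ou_k|\ge|\sigma(\omega_o)|b_o-C\omega_o^2\ge cP^{1/4}\qquad(1\le k<N).$$
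Lemma 4.2 now gives (4.5).

*Consequences.* Take $N=2T+1$. For the Pólya cascade, $E$ is $O(T)$ when $d=1$, is $O(\log T)$ when $d=2$, and is at most $2$ when $d\ge3$. On a transient tree, the flow of Lemma 2.1 defines a cascade satisfying our hypothesis, with $E\le1+\sum_ef_e^2$. This proves all lower bounds for $\mathfrak m_T$ in Theorem 3.5, and the bound for $\mathfrak l_T$ when $d\ge3$.

### Example 4.4 (Concentration at one iteration)

*For every $T\ge3$ there are network problems, with players of dimension $O(T)$, on which $R_T(o)\ge c(\log T)^{-1/2}$ for $d=1$ and $R_T(o)\ge c$ for $d=2$.*

We compress a train of pulses repeatedly, as is done in radar. Later pulses travel faster and catch up with earlier ones. A nonexpansive map then exchanges the resulting amplitude for narrower pulses.

*Scales.* Let $J$ be the least integer with $16^J\ge T$. Put $j_*=\lceil\log_4J\rceil$ if $d=1$, and $j_*=J$ if $d=2$. For a large integer constant $M$, define
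$$\tau_j=M4^j2^{\min\{j,j_*\}},\qquad W_0=0,\qquad W_j=16(W_{j-1}+8\tau_j).$$
For $1\le j\le J$ we have $16^j\le W_j\le128M16^j$ and $\tau_j/\tau_{j-1}\in\{4,8\}$. Moreover, with $C$ independent of $M$,
$$\sum_{j=1}^J\bigl(W_j\tau_j^{-2}+\tau_j^{-1}\bigr)\le C/M.\tag{4.6}$$

*The operator.* Use the Pólya cascade. Levels $0$ and $1$ form *line* $0$, and for $j=1,\dots,J$ the next $W_j$ levels form line $j$. A player in line $j$ has coordinates $\nu=0,\dots,W_j$.

Put $m=1+(1-\alpha)/h$. In line $j\ge1$, give coordinate $\nu$ the rate $\kappa_\nu\in[h/2,h]$ defined by
$$\frac{1-\alpha}{\kappa_\nu}=m-\frac{15\nu}{16W_j}.$$
In line $0$ use the rate $h$. Let $\Lambda_n$ be the diagonal matrix of rates at level $n$. For $i\in\mathcal L_n$ put
$$\lambda\mathcal A_ix=\Lambda_nx_i-\Lambda_n^{1/2}\sum_{l}\gamma_{il}\sqrt{\pi_l}\;G_n\bigl(\Lambda_{n+1}^{1/2}x_l/\sqrt{\pi_l}\bigr).$$
Inside a line, $G_n$ is the identity. Between two lines it is a nonexpansive map with $G_n0=0$, chosen below. Applying (4.1) in the variables $\Lambda_n^{1/2}x_i$ shows that $\mathcal A$ is monotone, so it is a cascade operator.

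On states $x_i=\sqrt{\pi_i}\Lambda_n^{-1/2}\xi_n$, the free run reduces to the recursion of Lemma 4.1 for each coordinate of $\xi_n$, with input $G_n(\xi_{n+1})$.

*Transport along a line.* Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi(0)=1$. Prescribe the input at the highest level of line $j$ to be
$$y^j_\nu(k)=\beta_j\phi\bigl((k-t_j-\nu)/\tau_j\bigr),\qquad k\in\mathbb Z,$$
where $t_J=0$ and $t_{j-1}=\lceil t_j+mW_j\rceil+4\tau_j$. The numbers $\beta_j>0$ are chosen below.

Let $j\ge1$. By Lemma 4.1, the $v$-iterate after $n$ levels of line $j$ has coordinates
$$\beta_j\,\mathbb E\,\phi\Bigl(\frac{k-c_\nu-U_\nu}{\tau_j}\Bigr),\qquad c_\nu=t_j+nm+\nu\Bigl(1-\frac{15n}{16W_j}\Bigr),\tag{4.7}$$
where $\mathbb EU_\nu=0$ and $\mathbb EU_\nu^2\le CW_j$. The centres $c_\nu$ are at least $1/16$ apart. By Chebyshev's inequality, the squared norm of (4.7) is at most
$$\beta_j^2\sum_\nu\mathbb P\bigl(|k-c_\nu-U_\nu|\le\tau_j\bigr)\le C\beta_j^2(\tau_j+W_j/\tau_j)\le C\beta_j^2\tau_j.\tag{4.8}$$
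Let $\hat y^j(k)$ be the output of line $j$, that is, (4.7) with $n=W_j$.

*Joining the lines.* Put $\epsilon_j=C_2(W_j\tau_j^{-2}+\tau_j^{-1})$, with $C_2$ large and independent of $M$. By (4.6) we may fix $M$ so that $\sum_j\epsilon_j\le1/2$. Impose
$$\beta_{j-1}^2/\tau_{j-1}=16(1-\epsilon_j)\beta_j^2/\tau_j.\tag{4.9}$$
We claim that
$$\|y^{j-1}(k)-y^{j-1}(l)\|\le\|\hat y^j(k)-\hat y^j(l)\|\qquad(k,l\in\mathbb Z).\tag{4.10}$$

Let $H(x)=\int(\phi(t+x)-\phi(t))^2dt$. This function has four properties:

- $H(x)$ is comparable to $\min\{1,x^2\}$;
- $H(x)=2\int\phi^2$ for $|x|\ge2$;
- $H(px)\le p^2H(x)$ for positive integers $p$, by the triangle inequality;
- its integrand has total variation at most $CH(x)$, so a Riemann sum has relative error at most $C$ times its mesh.

Put $x=(k-l)/\tau_j$ and $p=\tau_j/\tau_{j-1}$. The square of the left side of (4.10) is at most
$$(1+C/\tau_j)\,\beta_{j-1}^2\tau_{j-1}H(px).\tag{4.11}$$

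If $y^{j-1}$ vanishes at both $k$ and $l$, there is nothing to prove. Otherwise we may assume $y^{j-1}(k)\ne0$. By the choice of $t_{j-1}$ and $W_j$, the output centres, which are spaced by $1/16$, extend over all of $[k-3\tau_j,k+3\tau_j]$. Keep only the $O(\tau_j)$ coordinates centred in this interval.

Since $\mathbb EU_\nu=0$, Taylor's formula for $\phi$ and $\phi'$ shows that replacing $U_\nu$ by $0$ changes each coordinate of $\hat y^j(k)-\hat y^j(l)$ by at most
$$C\beta_jW_j\tau_j^{-2}\min\{1,|x|\}.$$
If $|x|\le2$, the retained coordinates form a complete Riemann sum for $H(x)$. Therefore
$$\|\hat y^j(k)-\hat y^j(l)\|^2\ge\bigl(1-C(W_j\tau_j^{-2}+\tau_j^{-1})\bigr)\,16\beta_j^2\tau_jH(x).\tag{4.12}$$
Together with (4.9), (4.11) and $H(px)\le p^2H(x)$, this gives (4.10).

If $|x|>2$, keep only the centres within $\tau_j$ of $k$. This gives (4.12) with $8$ in place of $16$. Now $H(px)=H(x)$ and $p^2\ge16$, so (4.10) follows again.

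By Lemma 2.2, the assignment $\hat y^j(k)\mapsto y^{j-1}(k)$ extends to a nonexpansive map. It sends $0$ to $0$, because both signals vanish at early times. We take this map as $G_n$ between lines $j$ and $j-1$. Each line $j<J$ then receives exactly its prescribed input.

*Amplitudes.* By (4.9), $\beta_j^2/\tau_j\le2\cdot16^{-j}\beta_0^2/M$. Use (4.8) and $u_{k+1}=v_k+Y_{k-1}-Y_k$. All iterates of a player $i$ in line $j$ have squared norm at most
$$C\pi_i\beta_0^2\,4^{\min\{j,j_*\}}.$$
For $d=1$ this is at most $CJ\beta_0^2$. For $d=2$ we have $\pi_i\le16^{1-j}$, so it is at most $C\beta_0^2$. Choose $\beta_0=cJ^{-1/2}$ and $\beta_0=c$, respectively. Then all components have norm at most $2$.

*The residual.* Let $k_*$ be the first integer with $y^0(k_*)\ne0$. Since $t_0$ is an integer, $y^0(k_*)$ is a fixed positive multiple of $\beta_0$. At time $k_*+1$, the $u$-iterates are $\xi_1=hy^0(k_*)$ and $\xi_0=0$. Hence
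$$\lambda|\mathcal A_ou_{k_*+1}|=h^{3/2}y^0(k_*)\ge c\beta_0.$$
The external input $y^J$ vanishes from time $W_J+\tau_J$ on. Since $m\ge14$ and $T\le W_J$,
$$k_*+1-T\ge(m-1)W_J\ge W_J+\tau_J.$$
From time $k_*+1-T$ on, our sequence is therefore a free run of $\mathcal A$. Take this time as the origin and apply Lemma 4.2. This completes the proof of Theorem 3.5.

### Example 4.5 (A bound for all local methods)

We use the indistinguishability argument of distributed computing [9]. Take a cascade whose law is uniform on each level. By dilation we may assume $D=2$. Let $\mathcal K_i=[-1,1]$, let $g_i=0$ on $\mathcal K_i$, and put
$$\lambda\mathcal A_i^\pm x=h\Bigl(x_i-\sum_j\gamma_{ij}x_j\Bigr)\quad(i\notin\mathcal L_N),\qquad\lambda\mathcal A_i^\pm x=h(x_i\mp1)\quad(i\in\mathcal L_N).$$
By (4.1), these are network problems. They differ only on $\mathcal L_N$.

Let $x$ have accuracy $\varepsilon$ for $\mathcal A^+$. Put $\varepsilon'=2\varepsilon/h$, assume $\varepsilon'\le1/4$, and let $y_n=\min_{\mathcal L_n}x_i$. If $x_i<1$, then $\lambda\mathcal A_i^+x\ge-2\varepsilon$. Hence
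$$y_N\ge1-\varepsilon',\qquad y_n\ge\min\Bigl\{1,\ \sqrt{|\mathcal L_{n+1}|/|\mathcal L_n|}\;y_{n+1}-\varepsilon'\Bigr\}.\tag{4.13}$$
On the binary tree, (4.13) gives $x_o\ge3/4$ for every $N$.

In $\mathbb Z^2\subset\mathbb Z^d$, use levels $\mathcal L_n=\{(n-a,a):0\le a<w\}$. For $w=1,\dots,\lfloor1/(4\varepsilon')\rfloor$, take $\lfloor1/(4\varepsilon'w)\rfloor$ consecutive levels of width $w$. Between levels of equal width the chain keeps $a$. From width $w$ to $w+1$ it raises $a$ by one with probability $(a+1)/(w+1)$, which preserves uniformity.

We have $\sqrt{1+1/w}\,\bigl(1-\frac1{4(w+1)}\bigr)\ge1$. Backward induction in (4.13) therefore gives $y_n\ge1-1/(4w)$ on all levels of width $w$. Again $x_o\ge3/4$, and now
$$N+1\ge\frac1{8\varepsilon'}\log\frac1{4\varepsilon'}.$$

By symmetry, accuracy $\varepsilon$ for $\mathcal A^-$ forces $x_o\le-3/4$. In both graphs $\mathcal L_N$ lies at distance $N$ from $o$. A $T$-local method with $T<N$ returns the same $x_o$ on both problems, so it fails on one of them. This proves Theorem 3.6(ii).

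**Remark 4.6** The lower bounds of Theorem 3.5 also hold for Algorithm 1 of [16] with a constant inertial factor, provided its initial stepsize $\lambda$ satisfies $\lambda L\le\varrho(2-\sqrt2-\theta)/\sqrt2$. Here $\varrho$ and $\theta$ are the parameters of that paper.

Indeed, Lipschitz continuity bounds the quotient in its stepsize rule from below by $\varrho(2-\sqrt2-\theta)/(\sqrt2L)$, so the stepsize never changes. The normal of its half-space vanishes in every block in which the projection onto $\mathcal K$ is inactive. The induction in Lemma 4.2 is therefore unaffected.

## 5 Conclusion

For monotone network problems, convergence in the Hilbert norm can conceal a persistent error at one player. With constant admissible parameters, the inertial Popov method has a time-averaged guarantee independent of the number of players on $\mathbb Z^d$ exactly when $d\le2$. For blocks of unrestricted dimension, it has such a last-iterate guarantee exactly when $d=1$. Inertia in the range (3.1) changes neither the thresholds nor the orders. A small Tikhonov term restores the guarantee on every lattice, with the optimal order of rounds for $d\ge2$.

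We have not classified general transient graphs, or determined the last-iterate order for $d\le2$ with blocks of fixed dimension. Upper bounds for pseudomonotone problems and for adaptive stepsizes are also not proved here.
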